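# The Limits of Blending MPC and Value Functions under Compounding Model Error

Claude

*Autonomous unpublished manuscript*

## Abstract

MPQ(λ) plans with a biased model and blends a learned critic into every step of the plan. We determine how far this scheme can be improved. We assume Lipschitz costs, a Lipschitz critic with uniform error ε, and a model whose one-step state error α compounds at a given log-concave rate. We find the exact minimax loss over all controllers, including those that learn online. We then compare planners that use a fixed critic, replan exactly at every step, and are tuned to the error levels. The comparison is for α → 0, with a discount horizon much longer than the time over which the model remains accurate.

MPC with the best fixed horizon has worst-case loss 2ε per step, the same as ignoring the model. Under polynomial error growth, MPQ(λ) is minimax optimal up to a constant. For nonexpansive models the optimum is $2\sqrt{2\alpha\epsilon}$ and the constant is at most $\sqrt2$. Under exponential growth, MPQ(λ) exceeds the optimum by a factor $\ln\ln(1/\alpha)$. The best depth-dependent λ exceeds it by a factor of exactly 4, and a state-dependent horizon attains it.

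## 1 Introduction

Model-Predictive Control (MPC) is often paired with a value function learned by reinforcement learning (RL). Errors in the model accumulate along a rollout, while errors in the learned critic matter most when the rollout is short. A designer must decide how much to trust each.

Bhardwaj et al. (2021) proposed MPQ(λ), which averages the estimates from all horizons with geometric weights. In their experiments, adjusting λ works better than adjusting the horizon. Their theorem does not account for this, since it is an upper bound for a single horizon and does not involve λ. It also measures model error in total variation. For a deterministic robot with a slightly wrong mass, that distance is maximal however small the bias is.

Several lines of work address parts of the problem. Asadi et al. (2018) bound compounding errors for Lipschitz models, and Jiang et al. (2015) show that a smaller discount can protect against an inaccurate model. Shi et al. (2023) bound the joint effect of model error, terminal error and horizon in linear-quadratic control. Moldenhauer et al. (2026) give stability and suboptimality guarantees for discounted MPC under model mismatch. With exact dynamics, Efroni et al. (2018) and Cheng et al. (2021) analyze the untruncated geometric blend, and Schwenkel et al. (2024) study tapered stage costs in economic MPC.

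The closest work concerns Halpern iteration, which is algebraically the same recursion as blending. Its residual rate was bounded by Sabach and Shtern (2017) and made tight by Bravo et al. (2022), Contreras and Cominetti (2023), and Bravo et al. (2026). Lee and Ryu (2025) derive policy guarantees from it. These results use the exact operator, and their lower bounds concern fixed-point residuals rather than closed-loop cost.

This leaves a basic question: given a biased model and an imperfect critic, how well can any controller do, and how close does blending come? To our knowledge, neither a matching lower bound over all controllers nor a separation between the best λ and the best horizon was known under compounding error. Our contributions are:

**1.** An exact minimax loss, for every model error, critic error, discount factor and nondecreasing log-concave growth sequence (Theorem 1).

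**2.** Lower bounds on the closed-loop loss of every depth-dependent blend, and an upper bound for nonincreasing λ that is exact when the model is correct (Theorem 2).

**3.** An asymptotic comparison of horizon tuning, MPQ(λ), depth-dependent blending and unrestricted control, under polynomial and exponential error growth (Theorem 3).

## 2 Preliminaries

### 2.1 Reinforcement Learning with a Biased Model

Consider an MDP with a Polish state space $(\mathcal S,d)$, finitely many actions, a known bounded cost $c$, a transition kernel $P$ and a discount $\gamma\in(0,1)$. Its optimal cost-to-go functions are $V^*$ and $Q^*$. The agent has a critic $\hat Q$ and a simulator $s_{t+1}=\hat f(s_t,a_t,\xi_t)$, with i.i.d. noise $\xi_t$ and kernel $\hat P$.

Compounding is described by a *growth sequence* $1=g_0\le g_1\le\cdots$ whose ratios $g_{t+1}/g_t$ are nonincreasing. This implies $g_{i+t}\le g_ig_t$. An $L$-Lipschitz model with $L\geq1$ has $g_t=L^t$. An integrator has $g_t=1$, and a double integrator has $g_t=1+t$.

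Fix $\alpha\ge0$ and $\epsilon,K>0$. An instance is *admissible* if the following hold.

- **(A1)** For each action, $c(\cdot,a)$ is 1-Lipschitz and $\hat Q(\cdot,a)$ is $K$-Lipschitz.
- **(A2)** Any two simulator rollouts with the same actions and noise satisfy $d(s_t,s_t')\le g_t\,d(s_0,s_0')$.
- **(A3)** The 1-Wasserstein distance between $P(\cdot|s,a)$ and $\hat P(\cdot|s,a)$ is at most $\alpha$ for all $(s,a)$.
- **(A4)** $\|\hat Q-Q^*\|_\infty\le\epsilon$.

For deterministic systems, (A3) says that the predicted next state is within $\alpha$ of the true one.

A *controller* knows everything except $P$ and observes its own trajectory. It may use memory, randomness and unlimited computation. Its *loss* is the per-step suboptimality
$$(1-\gamma)\sup_s\big(V^\pi(s)-V^*(s)\big).$$
Its *worst-case loss* is the supremum over all admissible instances, including the choice of state space and action set.

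### 2.2 Blended Model-Predictive Control

Let $(TQ)(s,a)=c(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot|s,a)}\min_{a'}Q(s',a')$, and define $\hat T$ in the same way with $\hat P$.

A *profile* consists of a horizon $H\ge0$ and numbers $\lambda_0,\dots,\lambda_{H-1}\in[0,1]$. We set $\lambda_t=0$ for $t\ge H$ and write $\beta_t=1-\lambda_t$. The profile defines
$$X_H=\hat Q,\qquad X_t=\beta_t\hat Q+\lambda_t\hat TX_{t+1}.\tag{1}$$
At every step, its controller plays an action minimizing $X_0(s,\cdot)$.

Equivalently, let $w_t=\gamma^t\lambda_0\cdots\lambda_{t-1}$, so that $w_0=1$ and $w_t=0$ for $t>H$. The controller executes the first action of a plan that minimizes
$$\mathbb E\sum_{t=0}^Hw_t\big[\beta_t\hat Q(s_t,a_t)+\lambda_tc(s_t,a_t)\big]\tag{2}$$
in the simulator.

Taking $\lambda_t=1$ for $t<H$ gives *fixed-horizon MPC*. Taking $\lambda_t=\lambda$ for $t<H$ gives the planner of MPQ(λ), equation (6) of Bhardwaj et al. (2021). Throughout, MPQ(λ) means this planner with a fixed critic and exact minimization.

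## 3 Limits on Mitigating Model Bias

We first find the loss that no controller can avoid. We then bound the loss of each blend.

### 3.1 The Unavoidable Loss

After $k$ steps, model errors can displace the state by $y_k$ and change the $k$-step return by $E_k$, where
$$y_k=\alpha\sum_{j<k}g_j,\qquad E_k=\sum_{j<k}\gamma^jy_j+K\gamma^ky_k.$$
Define
$$b_k=\frac{2(\gamma^k\epsilon+E_k)}{1+\gamma+\dots+\gamma^k}.$$

**Theorem 1** (Proof in Appendix A.2 and A.3). *The infimum of the worst-case loss over all controllers is exactly*
$$R_{\rm all}=\inf_{k\ge0}b_k.$$
*For each $h$, the stationary controller of Section 4 has loss at most $b_h$. The lower bound holds on deterministic instances whose true dynamics also satisfy (A2). It uses two actions against deterministic controllers, and an unbounded number against randomized ones.*

The quantity $b_k$ is the counterpart, in our setting, of the bound in Theorem 3.1 of Bhardwaj et al. (2021). It charges both errors once per block of $k+1$ steps. The main content of Theorem 1 is that this accounting, at its best horizon, cannot be improved even by a constant factor.

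For $g_t=L^t$, the hard instance reduces to a scalar linear system with a clock and a convex decreasing cost. The model predicts that every action pushes the state by $\alpha$. In reality one action pushes it by $2\alpha$ and the others do not push it at all. The effective action changes at every step, so experience does not reveal it. The work lies in building a critic that is accurate at every state and still conceals that action.

### 3.2 The Loss of a Blend

For a profile, with $g_{-1}=0$, define
$$\Phi=\sum_{t=0}^H(w_t-w_{t+1})\beta_t,\qquad \Lambda=\sum_{t=0}^Hw_t\big(g_t+K(g_t-g_{t-1})\big).$$
Define the *prediction time* of the model as
$$n=\min\{k:y_k\ge2\epsilon\}.$$
When $\alpha=0$, we take $n=\infty$ and $w_{n+1}=0$.

**Theorem 2** (Proof in Appendix A.4). *Every profile has worst-case loss at least*
$$2\epsilon\max\{\Phi,\;w_{n+1}\},$$
*already on finite deterministic instances with at most three actions. If $\lambda_t$ is nonincreasing, the worst-case loss is at most $2\epsilon\Phi+2\alpha\Lambda$.*

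The two lower bounds pull in opposite directions. A small $w_{n+1}$ requires the planner to hand over to the critic before the model becomes unreliable. A small $\Phi$ requires this handover to be gradual when $\gamma$ is close to one.

For MPQ(λ),
$$\Phi=1-\lambda+\lambda(\gamma\lambda)^H.\tag{3}$$
With a correct model, its worst-case loss is therefore exactly $2\epsilon$ times (3).

For fixed-horizon MPC we have $\Phi=\gamma^H$, and $w_{n+1}=\gamma^{n+1}$ if $H>n$. Hence, for $\alpha>0$,
$$\text{every fixed horizon has worst-case loss at least }2\epsilon\gamma^{n+1}.\tag{4}$$
This concerns MPC that replans at every step, as MPQ(λ) does. The proof of Theorem 3.1 in Bhardwaj et al. (2021) follows a policy for a full block of $H$ steps, and (3) shows that its bound does not carry over to replanning. This distinction is familiar for exact models (Scherrer and Lesner, 2012).

The expression $\Phi$ coincides with the tight Halpern residual bound of Bravo et al. (2022; 2026), and our upper bound adapts their recursion. Theorem 2 adds the effect of model error and shows that $2\epsilon\Phi$ is actually paid in closed loop.

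## 4 A Minimax Optimal Controller

Bhardwaj et al. (2021) ask whether reliance on the model should vary with the state. The following controller varies it by selecting a horizon separately at each state.

**Algorithm 1: MPC with a state-dependent horizon.** The input is a maximum horizon $h$.

1. Set $B=b_h/(1-\gamma)$ and $\kappa_k=E_k+\gamma^k(\epsilon+\gamma B)$ for $0\le k\le h$.
2. At state $s$, compute the MPC estimates $Q_k(s,\cdot)$ for $0\le k\le h$, where $Q_k=\hat T^k\hat Q$.
3. Play an action minimizing $U(s,a)=\min_{k\le h}\{Q_k(s,a)+\kappa_k\}$.

The penalty $\kappa_k$ charges long plans for model error and short plans for early use of the critic. Taking a minimum over shifted iterates is a known device for monotone maps (Gaubert and Gunawardena, 2004), and variable horizons are classical in MPC (Michalska and Mayne, 1993). Here the penalties are chosen to meet the lower bound exactly.

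## 5 Analysis of Worst-Case Performance

Let $R_H$, $R_\lambda$ and $R_{\rm prof}$ be the infimal worst-case losses of fixed-horizon MPC, MPQ(λ) and general profiles. Each family is optimized over all its parameters, with no limit on $H$. Thus $R_{\rm all}\le R_{\rm prof}\le R_\lambda\le R_H$.

**Theorem 3** (Proof in Appendix A.5). *Fix $\epsilon$, $K$ and $g$. Let $\alpha\to0$ and $\gamma\to1$ with $(1-\gamma)n\to0$. Then $R_H\sim2\epsilon$. Moreover:*

*(a) If $g_t=(1+t)^p$ for an integer $p\ge0$, and $m=p+2$, then*
$$R_{\rm all}\sim\frac{2m^{1-1/m}}{m-1}\,\epsilon^{1-1/m}\alpha^{1/m},\qquad R_\lambda\le\big((m!)^{1/m}+o(1)\big)R_{\rm all}.$$

*(b) If $g_t=L^t$ with $L>1$, then $n\sim\ln(1/\alpha)/\ln L$ and*
$$R_{\rm all}\sim\frac{2\epsilon}{n},\qquad R_{\rm prof}\sim\frac{8\epsilon}{n},\qquad R_\lambda\sim\frac{2\epsilon\ln n}{n}.$$

We draw three conclusions for this regime.

**O1.** *Blending beats every fixed horizon by an unbounded factor.* In both (a) and (b), the loss of MPQ(λ) vanishes as the model improves. The best fixed horizon remains at $2\epsilon$, which is the guarantee obtained by acting greedily on the critic. Sampling variance plays no role, since the hard instances are deterministic.

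**O2.** *Under polynomial growth, MPQ(λ) can be improved by at most a constant factor.* For nonexpansive models, $1-\lambda=\sqrt{\alpha/\epsilon}$ gives loss at most $(4+o(1))\sqrt{\alpha\epsilon}$, against an optimum of $2\sqrt{2\alpha\epsilon}$. For growth $g_t=1+t$, the rate is $\epsilon^{2/3}\alpha^{1/3}$ and the factor is at most $6^{1/3}$. The prescribed λ is smaller for a better critic, in line with the decay used in the original experiments.

**O3.** *Under exponential growth, geometric weights are suboptimal.* They lose a factor $\ln n\sim\ln\ln(1/\alpha)$. The Sabach–Shtern profile $\lambda_t=(H-t)/(H-t+2)$, with $H$ slightly below $n$, reduces this factor to 4. No profile does better. Algorithm 1 removes the remaining factor.

## 6 Conclusion

We determined the minimax loss of control with a Lipschitz critic and a model whose errors compound. For small model error and long discount horizons, MPQ(λ) is optimal up to a constant under polynomial growth and loses a doubly logarithmic factor under exponential growth.

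We have not determined the exact constant for MPQ(λ) under polynomial growth. Our tuning also uses the error levels. Finally, the lower bound against learning controllers uses a new unknown at every step. A bias described by a few identifiable parameters may allow smaller loss.

## References

- K. Asadi, D. Misra, M. Littman. Lipschitz continuity in model-based reinforcement learning. ICML, 2018.
- M. Bhardwaj, S. Choudhury, B. Boots. Blending MPC & value function approximation for efficient reinforcement learning. ICLR, 2021. arXiv:2012.05909.
- M. Bravo, T. Champion, R. Cominetti. Universal bounds for fixed point iterations via optimal transport metrics. Applied Set-Valued Analysis and Optimization, 2022.
- M. Bravo, R. Cominetti, J. Lee. Minimax-optimal Halpern iterations for Lipschitz maps. arXiv:2601.15996, 2026.
- C.-A. Cheng, A. Kolobov, A. Swaminathan. Heuristic-guided reinforcement learning. NeurIPS, 2021.
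- J. P. Contreras, R. Cominetti. Optimal error bounds for non-expansive fixed-point iterations in normed spaces. Mathematical Programming, 2023.
- Y. Efroni, G. Dalal, B. Scherrer, S. Mannor. Beyond the one-step greedy approach in reinforcement learning. ICML, 2018.
- S. Gaubert, J. Gunawardena. The Perron–Frobenius theorem for homogeneous, monotone functions. Transactions of the AMS, 2004.
- N. Jiang, A. Kulesza, S. Singh, R. Lewis. The dependence of effective planning horizon on model accuracy. AAMAS, 2015.
- J. Kleinberg, S. Oren. Time-inconsistent planning: a computational problem in behavioral economics. EC, 2014.
- J. Lee, E. K. Ryu. Optimal non-asymptotic rates of value iteration for average-reward MDPs. arXiv:2504.09913, 2025.
- H. Michalska, D. Q. Mayne. Robust receding horizon control of constrained nonlinear systems. IEEE Transactions on Automatic Control, 1993.
- R. H. Moldenhauer, K. Worthmann, R. Postoyan, D. Nešić, M. Granzotto. Discounted MPC and infinite-horizon optimal control under plant-model mismatch: stability and suboptimality. arXiv:2604.08521, 2026.
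- M. A. Müller, L. Grüne. Economic model predictive control without terminal constraints for optimal periodic behavior. Automatica, 2016.
- S. Sabach, S. Shtern. A first order method for solving convex bilevel optimization problems. SIAM Journal on Optimization, 2017.
- B. Scherrer, B. Lesner. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. NeurIPS, 2012.
- L. Schwenkel, D. Briem, M. A. Müller, F. Allgöwer. On discount functions for economic model predictive control without terminal conditions. arXiv:2405.14361, 2024.
- S. Shi, A. Tsiamis, B. De Schutter. Suboptimality analysis of receding horizon quadratic control with unknown linear systems and its applications in learning-based control. arXiv:2301.07876, 2023.

## A Appendix: Proofs

Both $T$ and $\hat T$ are monotone, and adding a constant $r$ to the argument adds $\gamma r$ to the value. Lipschitz constants refer to the state variable.

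### A.1 Two Basic Lemmas

**Lemma A.1.** *For any profile, $X_0$ is Lipschitz with constant $\sum_tw_t(\lambda_t+K\beta_t)g_t$. For any bounded $\ell$-Lipschitz $X$, we have $|TX-\hat TX|\le\gamma\alpha\ell$.*

*Proof.* By backward induction, $X_0(s,a)$ is the infimum of (2) over plans with $s_0=s$, $a_0=a$, and each $a_t$ a function of $\xi_0,\dots,\xi_{t-1}$. This family of action rules does not depend on $s$. For each rule, (A1) and (A2) give the stated Lipschitz constant, and taking the infimum preserves it.

The second claim follows from (A3), because $\min_aX(\cdot,a)$ is $\ell$-Lipschitz. ∎

**Lemma A.2.** *Let $U$ be bounded, with $TU\le U+\delta$ for a constant $\delta$. If $\pi$ is greedy for $U$, then $V^\pi\le\min_aU(\cdot,a)+\delta/(1-\gamma)$.*

*Proof.* Put $u=\min_aU(\cdot,a)$. The hypothesis at $(s,\pi(s))$ reads $c(s,\pi(s))+\gamma\,\mathbb E\,u(s')\le u(s)+\delta$. Iterate this along the true trajectory. ∎

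### A.2 Bound on the Loss of Algorithm 1

By Lemma A.1, $Q_k$ is Lipschitz with constant $\ell_k=\sum_{j<k}\gamma^jg_j+K\gamma^kg_k$. The definitions give
$$E_{k+1}=\gamma(E_k+\alpha\ell_k),\qquad\kappa_{k+1}=\gamma(\kappa_k+\alpha\ell_k).$$
Since $Q_{k+1}\le TQ_k+\gamma\alpha\ell_k$, induction yields $Q_k\le Q^*+\gamma^k\epsilon+E_k$. Using $(1-\gamma^{h+1})B=2(\gamma^h\epsilon+E_h)$, we obtain
$$U\le Q_h+\kappa_h\le Q^*+2(\gamma^h\epsilon+E_h)+\gamma^{h+1}B=Q^*+B.$$
It follows that
$$TU\le Q^*+\gamma B\le\hat Q+\epsilon+\gamma B=Q_0+\kappa_0.$$
For $k<h$, we also have
$$TU\le TQ_k+\gamma\kappa_k\le Q_{k+1}+\gamma\alpha\ell_k+\gamma\kappa_k=Q_{k+1}+\kappa_{k+1}.$$
Together these give $TU\le U$. Lemma A.2 yields $V^\pi\le V^*+B$, so the loss is at most $b_h$. ∎

### A.3 Lower Bound for All Controllers

There is nothing to prove if $\inf_kb_k=0$. Otherwise $\alpha>0$. Fix $0<\Delta<\inf_kb_k$ and put $z_k=2y_k$.

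**The cost.** Choose $Y>0$ such that
$$(1-\gamma)\sum_{j\ge0}\gamma^j\min\{z_j,Y\}=\Delta.\tag{5}$$
Such a $Y$ exists. The left side is continuous in $Y$ and increases from $0$ to $(1-\gamma)\sum_j\gamma^jz_j$. That limit is either infinite or equal to $\lim_kb_k>\Delta$.

Let $\varphi:[0,\infty)\to[0,Y]$ interpolate the values $\varphi(z_j)=(Y-z_j)_+$ linearly. It is convex, nonincreasing and 1-Lipschitz.

**The dynamics.** Let $\mathcal X$ be the set of finitely supported sequences $x=(x_0,x_1,\dots)$ with entries in $\{0,\alpha,2\alpha\}$. Use the norm $\|x\|=\sum_ig_i|x_i|$. The shift $S$ prepends a zero to a sequence and satisfies $\|S^jx\|\le g_j\|x\|$ for any real sequence $x$.

States are pairs $(t,x)$ with an integer $t\ge0$ and $x\in\mathcal X$. Two states are at distance $\min\{\|x-x'\|,D\}$ if their clocks agree, and at distance $D$ otherwise. We choose $D$ below.

There are $N\ge2$ actions, each costing $\varphi(\|x\|)$, and a secret action sequence $\sigma_0,\sigma_1,\dots$. Every transition advances the clock and prepends one entry to $x$:

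- the model prepends $\alpha$;
- the true system prepends $2\alpha$ if the action is $\sigma_t$, and $0$ otherwise.

Thus (A3) holds. Both systems satisfy (A2), since for equal clocks the difference after $j$ steps is $S^j(x-x')$, and no distance exceeds $D$.

The cost is nonincreasing in every coordinate, so always playing the secret action is optimal. Hence $Q^*((t,x),a)$ equals $v(x)$ if $a=\sigma_t$ and $u(x)$ otherwise, where
$$v(x)=\sum_{j\ge0}\gamma^j\varphi(z_j+\|S^jx\|),\qquad u(x)=\varphi(\|x\|)+\gamma v(Sx).$$
Put $v_k=\sum_{j\geq0}\gamma^j(Y-z_{j+k})_+$, so that $v_0=v(0)$. By (5),
$$u(0)-v(0)=Y-(1-\gamma)v_0=\Delta.\tag{6}$$

**Lemma A.3.** *For all $x,x'\in\mathcal X$, we have $u(x)-v(x')\le2\epsilon+K\|x-x'\|$.*

*Proof.* We first show that
$$\Delta+v_0-v_k\le2\epsilon+Kz_k\qquad(k\ge0).\tag{7}$$
Let $k_0$ be the first index with $z_{k_0}>Y$. For $k\le k_0$ we have $v_0=\sum_{j<k}\gamma^j(Y-z_j)+\gamma^kv_k$. Substituting $Y=\Delta+(1-\gamma)v_0$ and using $\Delta\le b_k$ gives
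$$\gamma^k(\Delta+v_0-v_k)=\Delta\sum_{j\le k}\gamma^j-\sum_{j<k}\gamma^jz_j\le\gamma^k(2\epsilon+Kz_k).$$
For $k>k_0$, we have $v_k=v_{k_0}=0$ and $z_k\ge z_{k_0}$. This proves (7).

Next,
$$u(x)-v(x)=\sum_{j\ge1}\gamma^j\big[\varphi(z_{j-1}+\|S^jx\|)-\varphi(z_j+\|S^jx\|)\big].$$
By convexity each bracket is largest at $x=0$, so $0\le u(x)-v(x)\le\Delta$.

Let $e=(x'-x)_+\in\mathcal X$, taken coordinatewise. Then $\|S^jx'\|\le\|S^jx\|+\|S^je\|$. Monotonicity and convexity of $\varphi$, applied term by term, give $v(x)-v(x')\le v(0)-v(e)$. Therefore
$$u(x)-v(x')\le\Delta+v_0-v(e).\tag{8}$$

Write $\|e\|=(1-\theta)z_k+\theta z_{k+1}$ with $\theta\in[0,1)$, and consider
$$\|S^je\|=\sum_i\frac{g_{i+j}}{g_i}\,g_ie_i.$$
The ratios are nonincreasing in $i$. The masses $g_ie_i$ lie in $[0,z_{i+1}-z_i]$ and sum to $\|e\|$. The sum is therefore largest when the masses fill the lowest indices first, which gives
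$$z_j+\|S^je\|\le(1-\theta)z_{j+k}+\theta z_{j+k+1}.$$
Since $\varphi$ is nonincreasing and linear between consecutive nodes, $v(e)\ge(1-\theta)v_k+\theta v_{k+1}$. Combining this with (7) and (8) gives $u(x)-v(x')\le2\epsilon+K\|e\|$. Finally, $\|e\|\le\|x-x'\|$. ∎

**The critic.** Use the Lipschitz envelope
$$\hat Q((t,x),a)=\epsilon+\inf_{x'\in\mathcal X}\big\{v(x')+K\|x-x'\|\big\}.$$
Taking $x'=x$ shows $\hat Q\le v+\epsilon$, and Lemma A.3 shows $\hat Q\ge u-\epsilon$. Since $v\le u$, (A4) holds for every secret sequence.

The critic is $K$-Lipschitz in the norm and takes values in $[\epsilon,\epsilon+v_0]$. Thus (A1) holds once $D\ge\max\{Y,v_0/K\}$.

**The loss.** The cost, model and critic do not depend on $\sigma$. Start at $(0,0)$ and draw the $\sigma_t$ independently and uniformly. The controller's history at time $t$ is independent of $\sigma_t$. It therefore misses the secret action at all times $0,\dots,t$ with probability $(1-1/N)^{t+1}$. On that event $x=0$ at time $t$, and by (6) its action has disadvantage $\Delta$.

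Telescoping gives
$$V^\pi(s_0)-V^*(s_0)=\mathbb E\sum_t\gamma^t\big(Q^*(s_t,a_t)-V^*(s_t)\big),$$
and every term is nonnegative. Hence some secret sequence gives loss at least
$$(1-\gamma)\Delta\sum_{t\ge0}\gamma^t(1-1/N)^{t+1}=\frac{(1-\gamma)(N-1)}{1+(1-\gamma)(N-1)}\,\Delta.$$
Let $N\to\infty$ and $\Delta\uparrow\inf_kb_k$.

Against a deterministic controller, take $N=2$ and recursively let $\sigma_t$ be the action it does not play. Its loss is then at least $\Delta$. This completes the proof of Theorem 1. ∎

### A.4 Bounds on the Loss of a Blend

In both lower bounds, the controller keeps paying to postpone a plan that it never carries out. Similar behavior appears in time-inconsistent planning (Kleinberg and Oren, 2014) and economic MPC (Müller and Grüne, 2016).

**Lower bound from critic error.** Fix $0<r<2\epsilon\Phi$ and let the model be exact. The states are $0,\dots,H$ and an absorbing sink with zero cost. There are three actions.

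- *Go* moves from $t$ to $t+1$, or from $H$ to the sink, at cost $2\epsilon\beta_t$.
- *Exit* moves to the sink at zero cost.
- *Wait* keeps state $0$ in place at cost $r$. Elsewhere it is a copy of *exit*.

Then $V^*=0$ and $Q^*=c$. Set $\hat Q=c-\epsilon$ for *go* outside the sink and for *wait* at state $0$. Set $\hat Q=c+\epsilon$ for all other pairs. Placing distinct states at a common large distance makes the instance admissible.

Add the constant $\epsilon\sum_tw_t\beta_t$ to (2). Step $t$ now contributes $w_tc$ where the critic underestimates, and $w_t(c+2\epsilon\beta_t)$ where it overestimates.

From state $0$, every plan starting with *go* or *exit* scores $2\epsilon\sum_tw_t\beta_t$. Waiting once and then always playing *go* scores $r+2\epsilon\sum_tw_{t+1}\beta_t$. This is strictly smaller because $r<2\epsilon\Phi$. So the controller waits forever, and its loss is at least $r$. Let $r\uparrow2\epsilon\Phi$.

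**Lower bound from model error.** Assume $w_{n+1}>0$ and fix $0<r<2\epsilon w_{n+1}$. By the definition of $n$, there are numbers $\rho_t\in[0,\alpha g_t]$ with $\sum_{t<n}\rho_t=2\epsilon$.

The states are pairs $(t,i)$ with $0\le t<n$ and $i\in\{0,1\}$, together with an absorbing sink with zero cost. Put $d((t,0),(t,1))=\alpha g_t$, and place all other distinct pairs at a common large distance. There are two actions.

- *Go* costs $-i\rho_t$ and moves to $(t+1,i)$, or to the sink if $t+1=n$. The model is exact for this action.
- *Wait* is a copy of *go*, except when $t=0$. There it costs $r$ and leads to $(0,0)$, while the model predicts $(0,1)$.

Condition (A3) holds. Under common actions, rollouts from $(t,0)$ and $(t,1)$ either merge or are at distance $\alpha g_{t+j}\le g_j\,\alpha g_t$ after $j$ steps. So (A2) holds.

We have $V^*(0,0)=0$. Thus $Q^*=r$ for *wait* at $t=0$, and $Q^*\in[-2\epsilon,0]$ for all other pairs. Set $\hat Q=r-\epsilon$ in the first case and $\hat Q=-\epsilon$ in the second. Then (A1) and (A4) hold.

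Again add $\epsilon\sum_tw_t\beta_t$ to (2). From $(0,0)$, every plan starting with *go* scores zero. Waiting once and then always playing *go* scores
$$r-\sum_{t<n}w_{t+1}\lambda_{t+1}\rho_t\le r-2\epsilon w_{n+1}<0,$$
because $w_{t+1}\lambda_{t+1}\ge w_{t+2}\ge w_{n+1}$. The controller waits forever, and its loss is at least $r$. Let $r\uparrow2\epsilon w_{n+1}$.

**Upper bound.** Let $\lambda_t$ be nonincreasing. Each $X_i$ is generated by a tail of the profile, whose weights $w'_t$ satisfy $w'_t\le w_t$ and $w'_t\beta_{i+t}\le w'_t-w'_{t+1}$. By Lemma A.1 and summation by parts, its Lipschitz constant is at most
$$\sum_tw'_tg_t+K\sum_t(w'_t-w'_{t+1})g_t=\sum_tw'_t\big(g_t+K(g_t-g_{t-1})\big)\le\Lambda.$$
With $\eta=\alpha\Lambda$, we therefore have $|TX_i-\hat TX_i|\le\gamma\eta$.

Adding a constant to $\hat Q$ does not change the controller, so assume $Q^*\le\hat Q\le Q^*+2\epsilon$. Define
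$$G_{H+1}=0,\qquad G_t=2\epsilon\beta_t+\eta+\gamma\lambda_tG_{t+1}.$$
Backward induction in (1) gives
$$X_t\le Q^*+G_t-\eta,\qquad\hat TX_t\le Q^*+\gamma G_t\le\hat Q+\gamma G_t.\tag{9}$$
Also $w_tG_t-w_{t+1}G_{t+1}=w_t(2\epsilon\beta_t+\eta)$, so $G_0=\sum_tw_t(2\epsilon\beta_t+\eta)$.

Set $X_{-1}=\hat TX_0$ and $\beta_{-1}=0$. For $0\le t\le H$,
$$X_{t-1}-X_t=(\beta_t-\beta_{t-1})(\hat TX_t-\hat Q)+\lambda_t(\hat TX_t-\hat TX_{t+1}),$$
where the last term is absent for $t=H$. Let $\delta_t=\sup(X_{t-1}-X_t)$. Since $\beta_t\ge\beta_{t-1}$, (9) implies
$$\delta_t\le\gamma(\beta_t-\beta_{t-1})G_t+\gamma\lambda_t\delta_{t+1}.$$
Unrolling and summing by parts,
$$\delta_0\le\gamma\sum_tw_t(\beta_t-\beta_{t-1})G_t=\gamma\sum_t\beta_tw_t(2\epsilon\beta_t+\eta).$$

Now $TX_0\le X_0+\delta_0+\gamma\eta$. By Lemma A.2 and (9), the loss is at most
$$(1-\gamma)G_0+\delta_0+\eta\le\sum_tw_t(1-\gamma+\gamma\beta_t)(2\epsilon\beta_t+\eta)+\eta=2\epsilon\Phi+2\eta.$$
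The last equality uses $w_t(1-\gamma+\gamma\beta_t)=w_t-w_{t+1}$, and these differences sum to one. This proves Theorem 2. ∎

### A.5 Asymptotic Comparison

The hypotheses of Theorem 3 give $n\to\infty$ and $\gamma^{n+1}\to1$. Inequality (4) gives $R_H\ge(2-o(1))\epsilon$. The horizon $H=0$ has loss at most $b_0=2\epsilon$. Hence $R_H\sim2\epsilon$.

We will use the following bound to rule out long horizons. For $i<k$, put $\tau=\sum_{i\le j<k}\gamma^j$. Then $E_k\ge y_i\tau$ and $\sum_{j\le k}\gamma^j\le i+1+\tau$, so
$$b_k\ge\frac{2y_i\tau}{i+1+\tau}.\tag{10}$$

**(a) Polynomial growth.** Here $y_k/\alpha\sim k^{m-1}/(m-1)$, so $n=\Theta(\alpha^{-1/(m-1)})$.

*All controllers.* For $k>n$, inequality (10) with $i=\lfloor n/2\rfloor$ bounds $b_k$ below by a positive constant. For bounded $k$, $b_k$ is also bounded away from zero. In the remaining range, where $k\to\infty$ and $k\le n$,
$$b_k\sim\frac{2\epsilon}{k}+\frac{2\alpha k^{m-1}}{m(m-1)}.$$
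The right side is minimized at $k_*=(m\epsilon/\alpha)^{1/m}=o(n)$. Theorem 1 gives
$$R_{\rm all}\sim\frac{2m\epsilon}{(m-1)k_*},$$
which is the stated formula.

*MPQ(λ).* Take $\beta=1-\lambda=((m-1)!\,\alpha/\epsilon)^{1/m}$ and $H=\lceil2\beta^{-1}\ln(1/\beta)\rceil$. Then (3) gives $\Phi\le\beta+\beta^2$, and
$$\Lambda\le(1+K\beta)\sum_{t\ge0}\lambda^t(1+t)^p\sim(m-2)!\,\beta^{1-m}.$$
By Theorem 2, the loss is at most $(1+o(1))\,2m\epsilon\beta/(m-1)$. The ratio of this bound to $R_{\rm all}$ tends to $\beta k_*=(m!)^{1/m}$.

**(b) Exponential growth.** Here $y_k=\alpha(L^k-1)/(L-1)$, so $n\sim\ln(1/\alpha)/\ln L$ and $\alpha L^n=O(1)$. Put $h=\lfloor n-\sqrt n\rfloor$. Then $\alpha L^h=o(1/n)$. Consequently $E_h=o(1/n)$, and $\alpha\Lambda=o(1/n)$ for every profile with horizon $h$.

*All controllers.* We have $b_h\sim2\epsilon/n$. For $k\le n$, $b_k\ge2\epsilon\gamma^n/(n+1)$. For $k>n$, inequality (10) with $i=n$ gives $b_k\ge4\epsilon\gamma^n/(n+2)$. Hence $R_{\rm all}\sim2\epsilon/n$.

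*MPQ(λ).* Taking $H=h$ and $1-\lambda=(\ln h)/h$ gives $\Phi\le(1+\ln h)/h$, which proves the upper bound.

For the lower bound, use (3) when $H\le n$. When $H>n$, use (3) together with $w_{n+1}=(\gamma\lambda)^{n+1}$. In either case Theorem 2 gives worst-case loss at least
$$2\epsilon\max\{1-\lambda,\;(\gamma\lambda)^{n+1}\}.$$
Fix $\zeta\in(0,1)$. If $1-\lambda\le\zeta(\ln n)/n$, the second entry is at least $n^{-\zeta+o(1)}$, which exceeds $(\ln n)/n$ for large $n$. So the maximum is at least $\zeta(\ln n)/n$ for every $\lambda$. Letting $\zeta\uparrow1$ gives $R_\lambda\sim2\epsilon(\ln n)/n$.

*General profiles, upper bound.* Take $H=h$ and $\beta_t=2/(H-t+2)$ for $t\le H$. Then $\lambda_t$ is nonincreasing and
$$w_t\le\frac{(H-t+1)(H-t+2)}{(H+1)(H+2)}.$$
We have $w_t-w_{t+1}\le w_t(\beta_t+1-\gamma)$ and $\sum_tw_t\beta_t\le1$. Therefore
$$\Phi\le\sum_tw_t\beta_t^2+(1-\gamma)\le\frac4{H+2}+o(1/n).$$
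Theorem 2 gives $R_{\rm prof}\le(8+o(1))\epsilon/n$.

*General profiles, lower bound.* Take any profile, with any horizon, and let $\delta=n^{-1/2}$. Define
$$F_{n+1}=\delta,\qquad F_t=\beta_t^2+\lambda_tF_{t+1}\quad(0\le t\le n).$$
Since $\Phi\ge\sum_tw_t\beta_t^2$, unrolling gives
$$\gamma^{n+1}F_0\le\Phi+\delta w_{n+1}\le(1+\delta)\max\{\Phi,w_{n+1}\}.\tag{11}$$

As in Contreras and Cominetti (2023), consider the recursion $r_{j+1}=r_j-r_j^2/4$, here started at $r_0=\delta$. The inequality $\beta^2+(1-\beta)r\ge r-r^2/4$ gives $F_{n+1-j}\ge r_j$ by induction. Moreover,
$$\frac4{r_{j+1}}-\frac4{r_j}=\frac1{1-r_j/4}\le\frac1{1-\delta/4}.$$
Thus $4/F_0\le4\sqrt n+(n+1)/(1-\delta/4)\sim n$, uniformly over profiles. Inequality (11) and Theorem 2 now give $R_{\rm prof}\ge(8-o(1))\epsilon/n$. This proves Theorem 3. ∎
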